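# The Minimax Cost of Rewards and Transitions in Generalized Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Longitudinal records often contain many transitions but few reward labels. Zhang et al. (2025) model this setting with generalized linear rewards of dimension $d_r$ and linear transitions of dimension $d_p$. Their GRASP algorithm has an error bound with one term for each source of data. We determine how far both terms can be improved. Consider horizon $H$, $A$ actions, reward curvature $\rho$, transition coverage $\rho_p$, $n$ labeled trajectories and $N$ transition-only trajectories. For small $\epsilon$, an $\epsilon$-optimal policy can be learned if and only if

$$
n\gtrsim \frac{H^2\min\{d_r,\log A\}}{\rho\,\epsilon^2},
\qquad
n+N\gtrsim \frac{H^4\min\{d_p,\ \log A,\ 1/(H\rho_p)\}}{\rho_p\,\epsilon^2}.
$$

No logarithmic factors are hidden. The transition requirement does not involve $d_r$, and its horizon dependence changes from $H^4$ to $H^3$ at a point set by the coverage. A polynomial-time procedure without pessimism meets both requirements. We also show that the published bound is tight for GRASP, so the gap comes from the algorithm and cannot be closed by a better analysis.

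## 1. Introduction

A study that learns treatment policies from health records has two budgets. Treatment histories can be extracted for many patients, whereas an outcome such as a disability score requires a specialist. Planning the study requires knowing how many labeled trajectories are needed, and at what point further unlabeled ones stop helping.

Zhang et al. (2025) introduced GRASP-MDP for this setting, motivated by a three-action treatment problem in multiple sclerosis. Rewards follow a generalized linear model (GLM), and transitions are linear in a separate feature map. Under minimum-eigenvalue conditions on both designs and for large $n$, their pessimistic algorithm GRASP has suboptimality

$$
\widetilde O\left(\sqrt{\frac{d_rH^2}{n\rho}}+\sqrt{\frac{(d_p+d_r)^2H^4}{(n+N)\rho_p}}\right).
\tag{1}
$$

They give no lower bound. We show that the minimax rate is obtained by replacing $d_r$ and $(d_p+d_r)^2$ in (1) with the effective dimensions

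$$
k_r=\min\{d_r,\log 2A\},\qquad
k_p=\min\Big\{d_p,\ \log 2A,\ \frac1{H\rho_p}\Big\}.
\tag{2}
$$

The last entry of $k_p$ arises because the data are whole trajectories. A feature direction is hard to learn only if the recorded transitions that carry it are noisy. Under every behavior policy, the conditional variances of the optimal value sum to $O(H^2)$ along a trajectory. Each direction must be recorded with probability about $\rho_p$, so only about $1/(H\rho_p)$ directions per step can have variance of order $H^2$.

The table gives the resulting sample sizes, in units of $\epsilon^{-2}$, for well-conditioned features ($\rho\asymp1/d_r$ and $\rho_p\asymp1/d_p$).

| | Labeled, $n$ | Total, $n+N$ |
|---|---|---|
| Bound (1), up to logarithms | $d_r^2H^2$ | $d_p(d_p+d_r)^2H^4$ |
| Minimax, unrestricted $A$ | $d_r^2H^2$ | $d_p^2H^3$ |
| Minimax, bounded $A$ | $d_rH^2$ | $d_pH^3\min\{d_p,H\}$ |

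A small action set always saves a factor $d_r$ in labels. Once $H\ge d_p$, it saves nothing in transitions.

The closest work concerns fully labeled linear MDPs (Jin et al., 2020). There, pessimistic value iteration (Jin et al., 2021) has the order (1), and Hu et al. (2023) add reward-free data to that method. Xiong et al. (2023) reduce the sample size to $\widetilde O(dH^4/(\rho_p\epsilon^2))$ after a burn-in, and also treat finite feature sets. They and Yin et al. (2022) give variance-weighted bounds that carry a factor $\sqrt d$ and are matched on particular families of instances; see also Zanette et al. (2021). These results do not identify the worst case for given $A$ and $\rho_p$, and to our knowledge (2) is new even for linear MDPs. In tabular MDPs, $\widetilde O(H^3/(\rho_p\epsilon^2))$ trajectories suffice (Yin et al., 2021), so our lower bound also measures the cost of extrapolating through features. Ren and Xie (2026) prove lower bounds for a different form of weak supervision, with one outcome label per trajectory.

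We prove three results. Theorem 1 is a lower bound for all $n$ and $N$ and every admissible link. Theorem 2 is a matching upper bound whose burn-in has only logarithmic explicit dependence on the dimensions. Both allow step-level missing rewards. Theorem 3 exhibits instances on which GRASP incurs the full error (1).

## 2. GRASP-MDP Framework

Consider an episodic MDP with a standard Borel state space, $A\ge2$ actions and horizon $H\ge2$. Write $z=(x,a)$. Given $z_h$, the pair $(r_h,x_{h+1})$ is independent of the past, $r_h\in[0,1]$, and

$$
m_h(z):=\mathbb E[r_h\mid z_h=z]=g(\langle\phi_r(z),\theta_h^*\rangle),
\qquad
P_h(\cdot\mid z)=\langle\phi_p(z),\mu_h(\cdot)\rangle .
$$

The mean function $g$ and the features $\phi_r\in\mathbb R^{d_r}$ and $\phi_p\in\mathbb R^{d_p}$ are known. The parameters $\theta_h^*$ and the vectors of signed measures $\mu_h$ are unknown. As in Zhang et al. (2025), both features have norm at most one and $\int\|\mu_h(dx)\|_2\le\sqrt{d_p}$. The loss of a Markov policy is $\operatorname{SubOpt}(\pi;x)=V_1^*(x)-V_1^\pi(x)$.

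Let $\mathbb E_{\pi^b}$ denote expectation over a trajectory of the behavior policy. For bounded functions $f=(f_1,\dots,f_{H+1})$ with $f_{H+1}=0$, define

$$
v_h(f)=\mathbb E_{\pi^b}\{f_{h+1}(x_{h+1})-P_hf_{h+1}(z_h)\}^2,
\qquad
T(f)=\sum_{h=1}^H\mathbb E_{\pi^b}|f_h(x_h)-P_hf_{h+1}(z_h)| .
$$

**Proposition 1 (Variance budget of recorded trajectories).** *We have $\sum_hv_h(f)\le2\|f\|_\infty T(f)$. If $0\le f\le H$ and $f_h(x)\ge P_hf_{h+1}(x,a)-c_h$ for all $h,x,a$, where $c_h\ge0$, then $T(f)\le H+2\sum_hc_h$. In particular, $\sum_hv_h(V^*)\le2H^2$ for every behavior policy.*

This is a form of the total-variance argument of Azar et al. (2013), and similar telescoping is familiar in regret analysis (Zhang, Ji and Du, 2021). We apply it under the behavior policy, whose transitions determine the regression noise.

## 3. Optimization Procedure

### 3.1 Observed data and reward estimation

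We observe $n+N$ i.i.d. trajectories from an unknown initial distribution and behavior policy. The last $N$ carry no rewards. Given the trajectories, each reward in the first $n$ is revealed independently with probability $p_h^{\rm obs}(z_h)\ge\bar p>0$. This is a sequential form of the missing-at-random condition of Zhang et al. (2025). Their trajectory-level setting is $\bar p=1$.

The first $n_0=\lceil n/2\rceil$ trajectories are used only for rewards. Fix $h$, and list the reward features and revealed rewards of these trajectories at step $h$ as $(\phi_i,y_i)$. Put $G_h^r=\sum_i\phi_i\phi_i^\top$, and let $R$ bound $\|\theta_h^*\|_2$. We estimate the index $\langle\phi_r(z),\theta_h^*\rangle$ in one of two ways.

*Many actions, $d_r\le\log2A$.* Let $\widehat\theta_h$ minimize the GLM loss $\sum_i\{\int_0^{\langle\phi_i,\theta\rangle}g(u)\,du-y_i\langle\phi_i,\theta\rangle\}$ over $\|\theta\|_2\le R$. Set $\widehat u_h(z)=\langle\phi_r(z),\widehat\theta_h\rangle$.

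*Few actions, $d_r>\log2A$.* For a query $z$, form the least-squares weights $w_i=\phi_r(z)^\top(G_h^r)^+\phi_i$, where $+$ denotes the pseudoinverse. Starting from $\vartheta_1=0$, compute

$$
u_i=\langle\phi_i,\vartheta_i\rangle,\qquad
\vartheta_{i+1}=\Pi_R\Big[\vartheta_i+\frac{|w_i|}{\|w\|_2}\{y_i-g(u_i)\}\phi_i\Big],\qquad
\widehat u_h(z)=\sum_iw_i\Big\{u_i+\frac{y_i-g(u_i)}{\dot g(u_i)}\Big\}.
\tag{3}
$$

Here $\Pi_R$ projects onto the ball of radius $R$, and $\widehat u_h(z)=0$ if $w=0$.

In both cases $\widehat m_h=[g(\widehat u_h)]_0^1$, where $[\cdot]_0^M$ denotes clipping to $[0,M]$.

The last expression in (3) is a one-step correction of the kind used by Guo et al. (2021). Its pilot is online gradient descent (Zinkevich, 2003), weighted so that its regret controls the bias of the correction. This avoids the burn-in, polynomial in $d_r$, of pointwise bounds for the maximum likelihood estimator (Li et al., 2017; Jun et al., 2021).

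### 3.2 The algorithm

For a batch $\mathcal B$ of trajectories, let $G_h^{\mathcal B}=\sum_{\tau\in\mathcal B}\phi_p(z_h^\tau)\phi_p(z_h^\tau)^\top$ and define

$$
\widehat P_h^{\mathcal B}f(z)=\sum_{\tau\in\mathcal B}w_{h\tau}(z)f(x_{h+1}^\tau),
\qquad
w_{h\tau}(z)=\phi_p(z)^\top(G_h^{\mathcal B})^+\phi_p(z_h^\tau).
$$

**Algorithm 1.**

1. Compute $\widehat m_1,\dots,\widehat m_H$ from the first $n_0$ trajectories.
2. Set $J=1+\lceil\log_4H\rceil$ and $b_j=2^{j-1}\lfloor(n+N-n_0)/(2^{J+1}H)\rfloor$. From the remaining trajectories, form disjoint batches $\mathcal C_j$ of size $Hb_j$ and $\mathcal B_{j,h}$ of size $b_j$, for $j\le J$ and $h\le H$.
3. Set $V^0\equiv0$. For $j=1,\dots,J$, set $V_{H+1}^j\equiv0$ and, for $h=H,\dots,1$, compute
$$
Q_h^j=\Big[\widehat m_h+\widehat P_h^{\mathcal C_j}V_{h+1}^{j-1}+\widehat P_h^{\mathcal B_{j,h}}\big(V_{h+1}^j-V_{h+1}^{j-1}\big)\Big]_0^{H-h+1},
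\qquad V_h^j(x)=\max_aQ_h^j(x,a).
$$
4. Output the policy $\widehat\pi$ that is greedy for $Q^J$.

Step 3 uses the reference-advantage decomposition of Sidford et al. (2018) and Xie et al. (2021). The procedure runs in polynomial time, has no penalty to tune, and does not need to know $\rho$, $\rho_p$ or $\bar p$.

## 4. Theoretical Analysis

**Assumption 1 (Mean function).** The function $g$ is twice continuously differentiable, $0<\dot g\le L$, and $|\ddot g|\le L$. Moreover $\|\theta_h^*\|_2\le R$, and $g(u_0)\in(0,1)$ for some $|u_0|<R/2$.

The last clause is used only for lower bounds. It holds for the logistic, probit and identity links. Put $\kappa=\min_{|u|\le R}\dot g(u)$. Constants $c,C>0$ depend only on $g$ and $R$.

**Assumption 2 (Curvature and coverage).** For every $h$, with features evaluated at $z_h$,

$$
\mathbb E_{\pi^b}\big[\dot g(\langle\phi_r,\theta_h^*\rangle)\phi_r\phi_r^\top\big]\succeq\rho I,
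\qquad
\mathbb E_{\pi^b}\big[\phi_p\phi_p^\top\big]\succeq\rho_pI .
$$

These are the design conditions behind (1). Define the minimax risk

$$
\mathfrak R(n,N)=\inf_{\widehat\pi}\ \sup\ \mathbb E\operatorname{SubOpt}(\widehat\pi;x).
$$

The supremum is over initial states $x$ and over all state spaces, features, models and sampling schemes with the given $H,A,d_r,d_p,\rho,\rho_p,\bar p$. With $k_r$ and $k_p$ from (2), let

$$
\varepsilon_r=\sqrt{\frac{H^2k_r}{n\bar p\rho}},\qquad
\varepsilon_p=\sqrt{\frac{H^4k_p}{(n+N)\rho_p}} .
$$

**Theorem 1 (Lower bound).** *Suppose*

$$
d_r\ge4,\qquad d_p\ge16,\qquad \rho\le\frac{\kappa}{32d_r},\qquad \rho_p\le\frac1{32d_p}.
\tag{4}
$$

*Then $\mathfrak R(n,N)\ge c\min\{H,\varepsilon_r+\varepsilon_p\}$ for all $n\ge1$ and $N\ge0$.*

Taking traces in Assumption 2 gives $\rho\le L/d_r$ and $\rho_p\le1/d_p$. Thus (4) covers every feasible level of curvature and coverage up to constants.

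**Theorem 2 (Upper bound).** *Under Assumptions 1–2, suppose*

$$
n\bar p\rho\ge C\log(2d_rH),\qquad (n+N)\rho_p\ge CH^{3/2}\log(2d_pH).
\tag{5}
$$

*Then Algorithm 1 satisfies $\mathbb E\operatorname{SubOpt}(\widehat\pi;x)\le C(\varepsilon_r+\varepsilon_p+\varepsilon_p^2)$ for every $x$.*

**Corollary 1 (Necessary and sufficient sample sizes).** *Assume (4), and let $\epsilon\le c\min\{1,\sqrt{H/\log(d_r+d_p)}\}$. The conditions*

$$
n\ge K\frac{H^2k_r}{\bar p\rho\,\epsilon^2},\qquad n+N\ge K\frac{H^4k_p}{\rho_p\epsilon^2}
$$

*are sufficient for $\mathfrak R(n,N)\le\epsilon$ when $K=C$, and necessary when $K=c$.*

In this range of accuracy, transition-only data improve the order of the risk until $n+N\asymp n\bar p\,H^2k_p\rho/(k_r\rho_p)$, and not afterwards.

**Corollary 2 (Linear MDP specialization).** *Let $g$ be the identity, $R=1$, $\phi_r=\phi_p\in\mathbb R^d$, $\rho=\rho_p$, $N=0$ and $\bar p=1$. Under the conditions of Corollary 1, the minimax number of trajectories is of order*

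$$
\frac1{\epsilon^2}\min\Big\{\frac{H^4\min\{d,\log2A\}}{\rho_p},\ \frac{H^3}{\rho_p^2}\Big\}.
$$

We next turn to GRASP itself. It computes the unconstrained GLM estimate $\widetilde\theta_h$ from all labels, with information matrix $\widetilde\Sigma_h=\sum_i\dot g(\langle\phi_i,\widetilde\theta_h\rangle)\phi_i\phi_i^\top$. It fits $\widehat\beta_h$ by ridge regression of $\widehat V_{h+1}(x_{h+1})$ on $\phi_p(z_h)$, with ridge parameter one and Gram matrix $\widehat\Lambda_h$ from all trajectories. It then acts greedily for

$$
\widehat Q_h=\Big[g(\phi_r^\top\widetilde\theta_h)+\phi_p^\top\widehat\beta_h
-\alpha_r\,\dot g(\phi_r^\top\widetilde\theta_h)\|\phi_r\|_{\widetilde\Sigma_h^{-1}}
-\alpha_p\|\phi_p\|_{(\widehat\Lambda_h+I)^{-1}}\Big]_0^{H-h+1},
\qquad \widehat V_h=\max_a\widehat Q_h .
$$

**Theorem 3 (The error of GRASP).** *Let $g$ be logistic and $\bar p=1$, and fix parameters satisfying (4). Let $n\to\infty$, with $N$, $\alpha_r\ge0$ and $\alpha_p\ge1$ varying so that*

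$$
t_n:=\frac{\alpha_r}{\sqrt{20n\rho}}+\frac{\alpha_p}{\sqrt{(n+N)\rho_p}}\to0 .
$$

*There is a sequence of instances satisfying Assumptions 1–2 on which GRASP has suboptimality at least $Ht_n/4$ with probability tending to one.*

Zhang et al. (2025) prescribe $\alpha_r\asymp\sqrt{d_r}$ and $\alpha_p\asymp(d_p+d_r)H$, up to logarithms. With these values, $Ht_n$ has the order (1).

## 5. Least Favorable Instances

The instances for Theorem 1 describe a patient who is either stable ($s=1$) or has irreversibly progressed ($s=0$). Rare *probe* states carry all the information about the parameters. Common *decision* states require extrapolation from the probes. Hypercube action sets are standard in linear lower bounds (Zhou et al., 2021; Zanette et al., 2021). The additional constraint here is that the probes must be as noisy as possible while the recorded cohort remains stable for $H$ steps.

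**States.** Put $\omega_r=16\rho/\kappa$ and $\omega_p=16\rho_p$. For $\iota\in\{r,p\}$, condition (4) gives $d_\iota\omega_\iota\le1/2$. Let

$$
\ell_\iota=\min\{\lfloor\log_2A\rfloor,\ \lfloor d_\iota/2\rfloor-1\}\asymp\min\{d_\iota,\log2A\}.
$$

A state is $x=(s,i_r,i_p)$ with $i_\iota\in\{0,\dots,d_\iota-2\}$. Under the law $\nu_s$, the status is $s$, the two indices are independent, and each nonzero value of $i_\iota$ has probability $\omega_\iota$. The initial law is $\nu=(\nu_0+\nu_1)/2$.

**Actions and features.** Label the actions by bit strings of length $\lfloor\log_2A\rfloor$, using every string. The behavior policy always plays one action labeled by zeros. In an orthonormal basis $\mathbf e_\dagger,\mathbf e_0,\dots,\mathbf e_{d_\iota-2}$, set

$$
\phi_\iota=\begin{cases}\mathbf e_\dagger,&s=0,\\ (\mathbf e_0+\psi_\iota)/\sqrt2,&s=1,\end{cases}
\qquad
\psi_\iota=\begin{cases}\mathbf e_{i_\iota},&i_\iota\ge1\ \text{(probe)},\\ (2\ell_\iota)^{-1/2}\sum_{l\le\ell_\iota}a_l(\mathbf e_{2l-1}-\mathbf e_{2l}),&i_\iota=0\ \text{(decision)}.\end{cases}
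$$

**Rewards and transitions.** Fix $\gamma>0$ with $|u_0|+\gamma\le R/2$ and $g(u_0\pm\gamma)\in(0,1)$. Rewards are Bernoulli, and $p_h^{\rm obs}\equiv\bar p$.

- If $s=0$, the mean reward is $g(u_0-\gamma)$ and the next state has law $\nu_0$.
- If $s=1$, the mean reward is $g(u_0+\langle\psi_r,\beta_h^r\rangle)$ and the next state has law $p\nu_0+(1-p)\nu_1$. The hazard is $p=p_0+\langle\psi_p,\beta_h^p\rangle$, where $p_0=1/(16H)$.

**Two families.** Each family is indexed by signs $\sigma_{hl}\in\{\pm1\}$. The *reward family* has $\beta_h^p=0$ and, for a small constant $c_1$,

$$
\beta_h^r=\delta_r\sum_{l\le\ell_r}\sigma_{hl}(\mathbf e_{2l-1}-\mathbf e_{2l}),
\qquad
\delta_r=\min\Big\{\frac{\gamma}{\sqrt{2\ell_r}},\ \frac{c_1}{\sqrt{n\bar p\omega_r}}\Big\}.
$$

The *transition family* has $\beta_h^r=0$ and

$$
\beta_h^p=\sum_{l\le\ell_p}\big\{(\chi-\delta_p\sigma_{hl})\mathbf e_{2l-1}+(\chi+\delta_p\sigma_{hl})\mathbf e_{2l}\big\},
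$$

$$
\chi=\min\Big\{\frac1{16},\frac1{8H\ell_p\omega_p}\Big\},
\qquad
\delta_p=\min\Big\{\frac{p_0}{\sqrt{2\ell_p}},\ \sqrt{\frac{\chi}{32(n+N)\omega_p}}\Big\}.
$$

The common hazard $\chi$ makes the probes noisy and cancels at decision states. The product $\ell_p\chi=\min\{\ell_p/16,\,1/(128H\rho_p)\}$ is of order $k_p$.

## 6. Discussion and Conclusion

Under uniform coverage, the reward and transition sample sizes have separate sharp requirements. The reward term of (1) has the optimal order only for exponentially large action sets. In the transition term, $(d_p+d_r)^2$ can be replaced by $k_p$ and by nothing of smaller order.

Our bounds do not match when $1\ll\varepsilon_p\ll H$, because of the term $\varepsilon_p^2$ in Theorem 2. We have not optimized the dependence on $g$ and $R$. The results also rely on Assumption 2 and say nothing against pessimism when only some policies are covered.

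## References

- Azar, M. G., Munos, R. and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
- Brown, D. B., Smith, J. E. and Sun, P. (2010). Information relaxations and duality in stochastic dynamic programs. *Operations Research* 58.
- Guo, Z., Rakshit, P., Herman, D. S. and Chen, J. (2021). Inference for the case probability in high-dimensional logistic regression. *JMLR* 22.
- Hu, H., Yang, Y., Zhao, Q. and Zhang, C. (2023). The provable benefits of unsupervised data sharing for offline reinforcement learning. *ICLR*.
- Jin, C., Yang, Z., Wang, Z. and Jordan, M. I. (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Jin, Y., Yang, Z. and Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.
- Jun, K.-S., Jain, L., Mason, B. and Nassif, H. (2021). Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*.
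- Li, L., Lu, Y. and Zhou, D. (2017). Provably optimal algorithms for generalized linear contextual bandits. *ICML*.
- Ng, A. Y. and Jordan, M. I. (2000). PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*.
- Ren, X. and Xie, T. (2026). When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531.
- Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability* 22.
- Sidford, A., Wang, M., Wu, X., Yang, L. and Ye, Y. (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.
- Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8.
- Xie, T., Jiang, N., Wang, H., Xiong, C. and Bai, Y. (2021). Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. *NeurIPS*.
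- Xiong, W., Zhong, H., Shi, C., Shen, C., Wang, L. and Zhang, T. (2023). Nearly minimax optimal offline reinforcement learning with linear function approximation: Single-agent MDP and Markov game. *ICLR*.
- Yin, M., Bai, Y. and Wang, Y.-X. (2021). Near-optimal provable uniform convergence in offline policy evaluation for reinforcement learning. *AISTATS*.
- Yin, M., Duan, Y., Wang, M. and Wang, Y.-X. (2022). Near-optimal offline reinforcement learning with linear representation: Leveraging variance information with pessimism. *ICLR*.
- Zanette, A., Wainwright, M. J. and Brunskill, E. (2021). Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*.
- Zhang, S., Zhang, K., Xu, Z., Xia, Z., Hou, J., Cai, T. and Zhou, D. (2025). Generalized linear Markov decision process. arXiv:2506.00818.
- Zhang, Z., Ji, X. and Du, S. S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.
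- Zhou, D., Gu, Q. and Szepesvári, C. (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.
- Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

---

# Supplementary Material

## S1. Proofs

**Proof roadmap.** We first prove Proposition 1. The lower bound applies Assouad's method to the instances of Section 5. The upper bound derives the same error recursion for each of the three entries of $k_p$. Supporting lemmas are in Section S2. For a random variable, $\|\cdot\|_q$ is its $L^q$ norm, and we set $q=H\log2A\ge2$.

### S1.1 Proof of Proposition 1

We have $v_h(f)=\mathbb E_{\pi^b}[f_{h+1}(x_{h+1})^2-P_hf_{h+1}(z_h)^2]$, where the last term is the square of the conditional mean. Since $f_{H+1}=0$, shifting the index gives

$$
\sum_hv_h(f)\le\sum_h\mathbb E_{\pi^b}\big[f_h(x_h)^2-\{P_hf_{h+1}(z_h)\}^2\big]\le2\|f\|_\infty T(f).
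$$

If $y\ge-c_h$, then $|y|\le y+2c_h$. Apply this to $y=f_h(x_h)-P_hf_{h+1}(z_h)$. The expectations of these differences telescope to $\mathbb E_{\pi^b}f_1(x_1)\le H$. For $V^*$, the Bellman equation allows $c_h=0$. ∎

### S1.2 Proof of Theorem 1

**Step 1: the instances belong to the model.** The features have norm at most one. The reward parameter is

$$
\theta_h^*=(u_0-\gamma)\mathbf e_\dagger+\sqrt2\,(u_0\mathbf e_0+\beta_h^r).
$$

Since $\|\beta_h^r\|_2\le\gamma$, we have $\|\theta_h^*\|_2^2\le3(|u_0|+\gamma)^2\le R^2$. All reward indices lie in $[u_0-\gamma,u_0+\gamma]$.

Because $\ell_p\omega_p\le1/4$, we have $\delta_p\le p_0\le\chi$. In the transition family, the probes with $1\le i_p\le2\ell_p$ have hazard $p_0+\chi\pm\delta_p\in[\chi,1/8]$. At a decision state the hazard is

$$
p_0-\delta_p\sqrt{2/\ell_p}\ \sum_{l\le\ell_p}a_l\sigma_{hl}\in[0,2p_0].
\tag{S1}
$$

All remaining hazards, including those of the reward family, equal $p_0$. The kernel is therefore valid. It is linear in $\phi_p$, with

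$$
\mu_h=\mathbf e_\dagger\nu_0+\sqrt2\,\mathbf e_0\{p_0\nu_0+(1-p_0)\nu_1\}+\sqrt2\,\beta_h^p(\nu_0-\nu_1).
$$

The entries of $\beta_h^p$ lie in $[0,1/8]$. Hence $\int\|\mu_h(dx)\|_2\le1+\sqrt2+\sqrt{2d_p}/4\le\sqrt{d_p}$ for $d_p\ge16$.

**Step 2: survival and coverage.** Under any policy, $x_h$ has law $\nu_s$ given $s_h=s$. The hazard averaged over $\nu_1$ is at most $2p_0+2\ell_p\omega_p\chi\le1/(2H)$. A patient drawn from $\nu_1$ therefore remains stable to the end with probability at least $1/2$. Starting from $\nu$, every policy satisfies

$$
\mathbb P(s_h=0)\ge\tfrac12,\qquad \mathbb P(s_h=1)\ge\tfrac14,\qquad \mathbb P(s_h=1,\ i_\iota=0)\ge\tfrac18 .
\tag{S2}
$$

The behavior policy has $\psi_\iota=0$ at decision states. Using $(v_0+v_i)^2\ge v_i^2/2-v_0^2$ and $d_\iota\omega_\iota\le1/2$, we obtain for every vector $v$

$$
\mathbb E_{\pi^b}\langle\phi_\iota,v\rangle^2
\ge\frac{v_\dagger^2}2+\frac18\Big[\{1-(d_\iota-2)\omega_\iota\}v_0^2+\omega_\iota\sum_{i\ge1}(v_0+v_i)^2\Big]
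\ge\frac{\omega_\iota}{16}\|v\|_2^2 .
$$

Since $\dot g\ge\kappa$ on the relevant indices, Assumption 2 holds.

**Step 3: neighboring instances are hard to distinguish.** Flipping $\sigma_{hl}$ changes the conditional laws in a recorded trajectory only at step $h$, and only at the probes with index $2l-1$ or $2l$. These are visited with probability at most $2\omega_\iota$. Use the chain rule and the Bernoulli bound $\mathrm{kl}(p,p')\le(p-p')^2/\{p'(1-p')\}$. The divergence between the two data laws is at most

$$
(n+N)\,2\omega_p\,\frac{4\delta_p^2}{\chi/2}\le\frac12
\qquad\text{or}\qquad
Cn\bar p\,\omega_r\delta_r^2\le\frac12
$$

in the transition and reward families respectively, the latter for small $c_1$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Consider the probability that $\widehat\pi_h$ chooses $a_l=1$ at a state drawn from $\nu_1(\cdot\mid i_\iota=0)$. This is a statistic of the data with values in $[0,1]$. Call bit $l$ *wrong* if $a_l\ne\mathbf 1\{\sigma_{hl}=1\}$. The total variation bound shows that, averaged over uniform signs and the data, each bit is wrong with probability at least $1/4$.

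**Step 4: the cost of a wrong bit.** We use the identity

$$
\int\operatorname{SubOpt}(\pi;x)\,\nu(dx)=\sum_h\mathbb E_\pi\big[V_h^*(x_h)-Q_h^*(x_h,a_h)\big],
$$

in which every integrand is nonnegative.

In the reward family, actions do not affect transitions. Each wrong bit at a decision state costs at least $\kappa\delta_r\sqrt{2/\ell_r}$. By (S2) and Step 3, the average risk is at least

$$
\frac{\kappa}{32}H\delta_r\sqrt{2\ell_r}\ \ge\ c\min\{H,\varepsilon_r\}.
$$

In the transition family, actions do not affect immediate rewards. Step 2 gives $\int V_{h+1}^*\,d(\nu_1-\nu_0)\ge\kappa\gamma(H-h)/2$. By (S1), each wrong bit raises the hazard by $\delta_p\sqrt{2/\ell_p}$. The average risk is thus at least

$$
\frac{\kappa\gamma}{128}H(H-1)\,\delta_p\sqrt{2\ell_p}
\ \ge\ cH^2\min\Big\{\frac1H,\sqrt{\frac{\ell_p\chi}{(n+N)\rho_p}}\Big\}
\ \ge\ c\min\{H,\varepsilon_p\}.
$$

The minimax risk dominates both averages. ∎

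### S1.3 Proof of Theorem 2

For bounded functions $\xi=(\xi_1,\dots,\xi_H)$ of $z$, define

$$
U_h[\xi](x)=\sup_\pi\mathbb E_\pi\Big[\sum_{t\ge h}|\xi_t(z_t)|\ \Big|\ x_h=x\Big].
$$

The expectation is over a new trajectory, with $\xi$ held fixed. The map $U_h$ is subadditive, and it is monotone in $|\xi|$.

**Step 1: design events.** Put $\lambda_r=n_0\bar p\rho/(2L)$, so that $\mathbb EG_h^r\succeq2\lambda_rI$. Call $G_h^r$ *good* if $G_h^r\succeq\lambda_rI$. Call $G_h^{\mathcal B}$ good if $G_h^{\mathcal B}\succeq|\mathcal B|\rho_pI/2$.

Since $2^J\le4\sqrt H$, condition (5) gives $b_1\ge c(n+N)/H^{3/2}$ and $b_J\ge c(n+N)/H$. Let $F$ be the event that some matrix used by the algorithm is not good. By Lemma S1(a), (5), $k_r\ge1$ and $k_p\ge1/H$,

$$
H\,\mathbb P(F)\le H^2d_re^{-\lambda_r/4}+2H^2Jd_pe^{-b_1\rho_p/8}
\le He^{-\lambda_r/8}+e^{-b_1\rho_p/16}\le C(\varepsilon_r+\varepsilon_p).
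\tag{S3}
$$

**Step 2: reward error.** Let $\xi_h^r=\mathbf 1\{G_h^r\text{ good}\}(\widehat m_h-m_h)$. Then $|\xi_h^r|\le L|\widehat u_h-\langle\phi_r,\theta_h^*\rangle|$. We claim that

$$
\mathbb E\,U_1[\xi^r](x)\le C\varepsilon_r .
\tag{S4}
$$

Write $\zeta_i=y_i-g(\langle\phi_i,\theta_h^*\rangle)$, so $|\zeta_i|\le1$.

With many actions, let $\Delta=\widehat\theta_h-\theta_h^*$. First-order optimality on the ball gives $\kappa\|\Delta\|_{G_h^r}^2\le\langle\sum_i\zeta_i\phi_i,\Delta\rangle$. Given a good design, $\mathbb E\|\sum_i\zeta_i\phi_i\|_{(G_h^r)^{-1}}^2\le d_r$. Hence $\mathbb E\|\xi_h^r\|_\infty\le(L/\kappa)\sqrt{d_r/\lambda_r}$, and summing over $h$ proves (S4).

With few actions, a good design has $\|w\|_2^2\le1/\lambda_r$. Lemma S4 gives

$$
|\xi_h^r(z)|\le C\{|M_h(z)|+|M_h'(z)|+\lambda_r^{-1/2}\},
$$

where $M_h$ and $M_h'$ are the sums in that lemma, set to zero when the design is not good. Reveal the reward batch forward in time. At step $h$, first reveal all pairs $z_h^\tau$ and observation indicators, and then the rewards one at a time. For fixed $z_1,\dots,z_H$ and signs $\sigma_h$, the sum $\sum_h\sigma_hM_h(z_h)$ is then a martingale. Its increments have predictable bounds whose squares sum to at most $CH/\lambda_r$. The same holds for $M'$. Lemmas S1(b) and S3 give

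$$
\mathbb E\,U_1[\xi^r](x)\le C\sqrt{qH/\lambda_r}+CH/\sqrt{\lambda_r},
$$

which proves (S4).

**Step 3: an equivalent recursion.** Condition on the reward batch, so that $\widehat m$ is fixed. Define

$$
\mathsf Z_h^{\mathcal B}f(z)=\mathbf 1\{G_h^{\mathcal B}\text{ good}\}\sum_{\tau\in\mathcal B}w_{h\tau}(z)\{f(x_{h+1}^\tau)-P_hf(z_h^\tau)\}.
$$

The function $P_hf$ is linear in $\phi_p$. On a good design we therefore have

$$
\widehat P_h^{\mathcal B}=P_h+\mathsf Z_h^{\mathcal B},
\qquad
\sum_\tau w_{h\tau}(z)^2\le\frac2{|\mathcal B|\rho_p}.
\tag{S5}
$$

From now on, $V^j$ and $Q^j$ denote the iterates obtained by replacing each $\widehat P$ with $P+\mathsf Z$. They agree with the algorithm's iterates outside $F$. With $D^j=V^j-V^{j-1}$, they satisfy

$$
Q_h^j=[\widehat m_h+P_hV_{h+1}^j+\xi_h^j]_0^{H-h+1},
\qquad
\xi_h^j=\mathsf Z_h^{\mathcal C_j}V_{h+1}^{j-1}+\mathsf Z_h^{\mathcal B_{j,h}}D_{h+1}^j .
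$$

The first identity also holds for $j=0$ with $Q^0=0$ and $\xi^0=-\widehat m$. All residuals are bounded by deterministic constants. The function $V^{j-1}$ is independent of $\mathcal C_j$, and $D_{h+1}^j$ is independent of $\mathcal B_{j,h}$. Lemma S2, applied to rounds $j$ and $j-1$, gives

$$
|D_h^j|\le\min\{H,\ U_h[\xi^j]+U_h[\xi^{j-1}]\}.
\tag{S6}
$$

Set $\eta_j=\sqrt{H^3k_p/(b_j\rho_p)}$. In each of the three cases below we define finite numbers $\mathcal E_j\ge\sup_x\mathbb E\,U_1[\xi^j](x)$, with $\mathcal E_0\le H$, and prove

$$
\mathcal E_j\le C_0\eta_j\Big(1+\sqrt{\mathcal E_{j-1}+\mathcal E_j}\Big)
\tag{S7}
$$

for an absolute constant $C_0$.

**Step 4: the case $k_p=\log2A$.** Let $\mathcal E_j=\sup_{h,x}\|U_h[\xi^j](x)\|_q$. By (S6),

$$
\sup_{h,x}\|D_h^j(x)\|_q\le B:=\sqrt{H(\mathcal E_{j-1}+\mathcal E_j)} .
$$

Fix $z_1,\dots,z_H$ and signs $\sigma_h$. Condition on the earlier rounds and reveal $\mathcal C_j$ forward in time, at each step revealing all pairs before the next states. Then $\sum_h\sigma_h\mathsf Z_h^{\mathcal C_j}V_{h+1}^{j-1}(z_h)$ is a martingale. By (S5), its increments have predictable bounds whose squares sum to at most $2H^2/(b_j\rho_p)$. Lemma S1(b) bounds its $L^q$ norm by $C\eta_j$.

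For the second part of $\xi^j$, reveal the data backward in time. Let $\mathcal F_0$ be generated by the earlier rounds, $\mathcal C_j$, and the pairs $z_h^\tau$ for all $h$ and $\tau\in\mathcal B_{j,h}$. Reveal the corresponding next states one at a time, for $h=H,\dots,1$. The batches are disjoint, and $D_{h+1}^j$ is known before the next states of $\mathcal B_{j,h}$ are revealed. Thus

$$
Y_{h\tau}=D_{h+1}^j(x_{h+1}^\tau)-P_hD_{h+1}^j(z_h^\tau)
$$

are martingale differences. Their weights, including the good-design indicators, are $\mathcal F_0$-measurable. The squares of these weights sum to at most $W=2H/(b_j\rho_p)$.

The weights at step $h$ depend only on $\mathcal B_{j,h}$. Independence and Minkowski's inequality give $\mathbb E[|Y_{h\tau}|^q\mid\mathcal B_{j,h}]\le(2B)^q$. By Lemma S1(c),

$$
\Big\|\sum_h\sigma_h\mathsf Z_h^{\mathcal B_{j,h}}D_{h+1}^j(z_h)\Big\|_q\le2B\sqrt{qW}=2\sqrt2\,\eta_j\sqrt{\mathcal E_{j-1}+\mathcal E_j}.
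$$

Lemma S3 now gives (S7).

**Step 5: the case $k_p=d_p$.** Let $\Xi_j=\sum_h\|\xi_h^j\|_\infty$, $\mathcal E_j=\mathbb E\,\Xi_j$ and $S=\Xi_{j-1}+\Xi_j$. By (S6), $\|D^j\|_\infty\le\min\{H,S\}\le\sqrt{HS}$. Apply the first bound of Lemma S5 conditionally on the function being regressed. This gives

$$
\mathcal E_j\le H\sqrt{\frac{2d_pH^2}{Hb_j\rho_p}}+H\sqrt{\frac{2d_pH\,\mathbb ES}{b_j\rho_p}}
=\sqrt2\,\eta_j\big(1+\sqrt{\mathbb ES}\big),
$$

which is (S7).

**Step 6: the case $k_p=1/(H\rho_p)$.** Keep the notation of Step 5. Now $\eta_j=H/(\rho_p\sqrt{b_j})$. Since $\widehat m\ge0$, every round $i$ satisfies

$$
V_h^i(x)\ge Q_h^i(x,a)\ge P_hV_{h+1}^i(x,a)-\|\xi_h^i\|_\infty .
$$

Proposition 1 applies to each realization of these functions and gives $T(V^i)\le H+2\Xi_i$. As $T$ is subadditive, $T(D^j)\le2H+2S$. Therefore

$$
\sum_hv_h(V^{j-1})\le2H^2+4HS,
\qquad
\sum_hv_h(D^j)\le4\min\{H,S\}(H+S)\le8HS .
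$$

The second bound of Lemma S5 and the Cauchy–Schwarz inequality give

$$
\mathcal E_j\le\sqrt{\frac{4(2H^2+4H\,\mathbb ES)}{b_j\rho_p^2}}+\sqrt{\frac{32H^2\,\mathbb ES}{b_j\rho_p^2}},
$$

which again implies (S7).

**Step 7: solving the recursion.** The inequality $C_0\eta\sqrt y\le y/5+5C_0^2\eta^2/4$ turns (S7) into

$$
\mathcal E_j\le\mathcal E_{j-1}/4+C(\eta_j+\eta_j^2).
$$

We have $\eta_j^2=2^{J-j}\eta_J^2$ and $4^{J-1}\ge H$. Iterating gives $\mathcal E_{J-1}\le1+C(\eta_J+\eta_J^2)$. One more use of (S7) yields

$$
\mathcal E_J\le2C_0\eta_J\big(1+\sqrt{\mathcal E_{J-1}}\big)+C_0^2\eta_J^2\le C(\eta_J+\eta_J^2)\le C(\varepsilon_p+\varepsilon_p^2).
\tag{S8}
$$

This bound holds for every value of the reward batch.

Replacing $m$ by $\widehat m$ changes the value of any policy by at most $U_1[\widehat m-m]$. With Lemma S2, it follows that

$$
\operatorname{SubOpt}(\widehat\pi;x)\le H\mathbf 1_F+2U_1[\xi^r](x)+2U_1[\xi^J](x).
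$$

Take expectations and apply (S3), (S4) and (S8). ∎

### S1.4 Proof of Corollaries 1 and 2

Necessity follows from Theorem 1. For sufficiency, the stated sample sizes give $n\bar p\rho\ge KH^2/\epsilon^2$ and $(n+N)\rho_p\ge KH^3/\epsilon^2$. In the stated range of $\epsilon$ and for large $K$, these imply (5). Also $\varepsilon_r,\varepsilon_p\le\epsilon/\sqrt K\le1$, so Theorem 2 gives the claim.

For Corollary 2, the proof of Theorem 1 never uses the independence of $i_r$ and $i_p$. Here $\kappa=1$ and $\omega_r=\omega_p$, so we may take $i_r=i_p$, which makes $\phi_r=\phi_p$. Finally, $1/\rho_p\ge d$ gives $k_p\ge k_r/H$, so the transition requirement dominates. ∎

### S1.5 Proof of Theorem 3

Let states be pairs $(i_r,i_p)\in[d_r]\times[d_p]$. Under $\nu$ the two coordinates are independent. Each value $i_r\ge2$ has probability $5\rho$, and each value $i_p\ge2$ has probability $\rho_p$. Since $\kappa\le1/4$, condition (4) shows that in each coordinate the value $1$ is at least 16 times as likely as any other. It also shows that $x^\circ=(1,1)$ has probability at least $0.9$.

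Every state is drawn afresh from $\nu$, whatever the action. Set $(\phi_r,\phi_p)=(\mathbf e_{i_r},\mathbf e_{i_p})$, except that one special action at $x^\circ$ has features $(\mathbf e_2,\mathbf e_2)$. The behavior policy never takes that action. Let $\theta_h^*=2t_n\mathbf e_2$, and let rewards equal their means. Each coordinate of $\mu_h$ is $\nu$. The normalizations and Assumptions 1–2 hold for large $n$.

With probability tending to one, every coordinate is observed at every step, and then $\widetilde\theta_h=\theta_h^*$. By the law of large numbers, the total penalty of the special action is $(1+o_P(1))t_n$. The other actions at $x^\circ$ have penalty at most $(1/4+o_P(1))t_n$. All penalties are $O_P(t_n)$, and all rewards are $1/2+O(t_n)$.

Suppose inductively that $\|\widehat V_{h+1}-(H-h)/2\|_\infty=O_P(t_n)$, which holds for $h=H$. Let $n_i$ count the step-$h$ transitions with $i_p=i$, and let $\widehat\nu_i$ be the empirical law of their next states. Then $\widehat\beta_{h,i}=\frac{n_i}{n_i+1}\int\widehat V_{h+1}\,d\widehat\nu_i$, so

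$$
\Big|\widehat\beta_{h,i}-\int\widehat V_{h+1}\,d\nu\Big|
\le\frac H{n_i+1}+\|\widehat\nu_i-\nu\|_1\,O_P(t_n)=o_P(t_n).
$$

The last step uses $\alpha_p\ge1$. All unclipped values at step $h$ are therefore $(H-h+1)/2+O_P(t_n)$. Clipping is inactive with probability tending to one, and the induction continues.

The special action has reward advantage $g(2t_n)-g(0)=(1/2+o(1))t_n$. Its extra penalty is at least $(3/4-o_P(1))t_n$, and the fitted continuation values differ by $o_P(t_n)$. With probability tending to one, GRASP rejects it at every step. From $x^\circ$ it then loses at least $0.9H(1/2+o(1))t_n\ge Ht_n/4$. ∎

## S2. Technical Lemmas

**Lemma S1 (Concentration).**

*(a) Let $X_i$ be independent $d\times d$ matrices with $0\preceq X_i\preceq I$ and $\sum_i\mathbb EX_i\succeq\lambda I$. Then $\mathbb P\{\lambda_{\min}(\sum_iX_i)<\lambda/2\}\le de^{-\lambda/8}$.*

*(b) Let $X_i$ be martingale differences with $|X_i|\le c_i$, where the $c_i$ are predictable and $\sum_ic_i^2\le W$ for a constant $W$. Then $\|\sum_iX_i\|_q\le C\sqrt{qW}$.*

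*(c) Let $Y_i$ be martingale differences for $(\mathcal F_i)_{i\ge0}$. Let the $w_i$ be $\mathcal F_0$-measurable, with $\sum_iw_i^2\le W$ for a constant $W$. Then*

$$
\mathbb E\Big|\sum_iw_iY_i\Big|^q\le q^{q/2}W^{q/2-1}\,\mathbb E\sum_iw_i^2|Y_i|^q .
$$

*Proof.* Part (a) is the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). In (b), Hoeffding's lemma gives $\mathbb E\exp(\lambda\sum_iX_i)\le e^{\lambda^2W/2}$ for all $\lambda$, which implies the moment bound. For (c), martingale differences satisfy $\|\sum_iX_i\|_q^2\le(q-1)\sum_i\|X_i\|_q^2$ when $q\ge2$ (Rio, 2009, Theorem 2.1). Apply this conditionally on $\mathcal F_0$, and then use Jensen's inequality with weights proportional to $w_i^2$. ∎

**Lemma S2 (Perturbed value iteration).** *Let $\bar V^*$ and $\bar V^\pi$ be the values for mean rewards $\bar m_h\in[0,1]$. Suppose that $V_{H+1}=0$, $Q_h=[\bar m_h+P_hV_{h+1}+\xi_h]_0^{H-h+1}$ and $V_h=\max_aQ_h$. Let $\pi$ be greedy for $Q$. Then $|V_h-\bar V_h^*|\le U_h[\xi]$ and $\bar V_1^*-\bar V_1^\pi\le2U_1[\xi]$.*

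*Proof.* The function $\bar m_h+P_hV_{h+1}$ lies in the clipping interval, so it differs from $Q_h$ by at most $|\xi_h|$. Also $U_h=\max_a\{|\xi_h|+P_hU_{h+1}\}$. Backward induction gives both $|V_h-\bar V_h^*|\le U_h$ and $|V_h-\bar V_h^\pi|\le U_h$. ∎

The next lemma replaces the covering argument over value functions. It combines common random numbers (Ng and Jordan, 2000) with a perfect-information relaxation (Brown et al., 2010).

**Lemma S3 (From paths to policies).** *Let $\xi$ be random, bounded and jointly measurable. Suppose that $\|\sum_t\sigma_t\xi_t(z_t)\|_q\le M$ for all deterministic $z_1,\dots,z_H$ and all $\sigma\in\{\pm1\}^H$. Then $\|U_h[\xi](x)\|_q\le eM$ for all $h$ and $x$.*

*Proof.* Represent the dynamics as $x_{t+1}=F_t(z_t,\upsilon_t)$, where the $\upsilon_t$ are independent uniform variables that are independent of $\xi$. Given $\upsilon$ and $x_h=x$, an action sequence $\mathbf a$ determines a path $z_t(\upsilon,\mathbf a)$ for $t\ge h$. Fix $z_t$ arbitrarily for $t<h$. Every policy follows one of these paths, so

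$$
U_h[\xi](x)\le\mathbb E_\upsilon\max_{\mathbf a,\sigma}\Big|\sum_t\sigma_t\xi_t\big(z_t(\upsilon,\mathbf a)\big)\Big| .
$$

Apply Jensen's inequality, bound the maximum of the $q$th powers by their sum, and use Fubini's theorem. This gives $\mathbb E\,U_h[\xi](x)^q\le(2A)^HM^q=(eM)^q$. ∎

**Lemma S4 (Error of the corrected index).** *Suppose $G_h^r$ is invertible. In (3), let $u_i^*=\langle\phi_i,\theta_h^*\rangle$, $\Delta_i=u_i-u_i^*$ and $\zeta_i=y_i-g(u_i^*)$. Then*

$$
|\widehat u_h(z)-\langle\phi_r(z),\theta_h^*\rangle|\le C(|M|+|M'|+\|w\|_2),
\qquad
M=\sum_i\frac{w_i\zeta_i}{\dot g(u_i)},\quad M'=\sum_i|w_i|\Delta_i\zeta_i .
$$

*In both sums, the coefficient of $\zeta_i$ is at most $C|w_i|$ in absolute value and depends only on the design and $y_1,\dots,y_{i-1}$.*

*Proof.* We have $\sum_iw_i\phi_i=\phi_r(z)$. Taylor expansion of $g(u_i^*)$ around $u_i$ therefore gives

$$
|\widehat u_h(z)-\langle\phi_r(z),\theta_h^*\rangle-M|\le\frac L{2\kappa}\sum_i|w_i|\Delta_i^2 .
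$$

Note that $|y_i-g(u_i)|\le B_0:=1+2LR$ and $\{y_i-g(u_i)\}\Delta_i\le\zeta_i\Delta_i-\kappa\Delta_i^2$. Projection is nonexpansive, so for $w\ne0$,

$$
\|\vartheta_{i+1}-\theta_h^*\|_2^2\le\|\vartheta_i-\theta_h^*\|_2^2+\frac{2|w_i|}{\|w\|_2}(\zeta_i\Delta_i-\kappa\Delta_i^2)+\frac{B_0^2w_i^2}{\|w\|_2^2}.
$$

Summing over $i$ gives $\kappa\sum_i|w_i|\Delta_i^2\le M'+\frac12(R^2+B_0^2)\|w\|_2$, which proves the bound. The last claim follows from the recursion (3), $\dot g(u_i)\ge\kappa$ and $|\Delta_i|\le2R$. ∎

**Lemma S5 (Uniform regression error).** *For deterministic bounded $f$,*

$$
\mathbb E\|\mathsf Z_h^{\mathcal B}f_{h+1}\|_\infty^2\le\min\Big\{\frac{2d_p\|f_{h+1}\|_\infty^2}{|\mathcal B|\rho_p},\ \frac{4v_h(f)}{|\mathcal B|\rho_p^2}\Big\}.
$$

*Proof.* Condition on a good design. Write $G=G_h^{\mathcal B}$, $\phi_\tau=\phi_p(z_h^\tau)$ and $Y_\tau=f_{h+1}(x_{h+1}^\tau)-P_hf_{h+1}(z_h^\tau)$. The $Y_\tau$ are conditionally independent and centered, with variances $s_\tau^2\le\|f_{h+1}\|_\infty^2$.

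The supremum norm is at most $\|G^{-1}\sum_\tau\phi_\tau Y_\tau\|_2$, whose conditional second moment is $\sum_\tau s_\tau^2\phi_\tau^\top G^{-2}\phi_\tau$. This is at most $\|f_{h+1}\|_\infty^2\operatorname{tr}G^{-1}$, which gives the first bound. It is also at most $4(|\mathcal B|\rho_p)^{-2}\sum_\tau s_\tau^2$. Since $\mathbb Es_\tau^2=v_h(f)$, the second bound follows. ∎
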